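\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\g}{\operatorname{G}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ML}{\operatorname{ML}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}

\title{Markov smoothing priors for spatial Poisson processes:\\ an obstruction for nearest-neighbour fields\\ and a minimax gamma sheet}
\author{Claude}
\date{Autonomous unpublished manuscript}

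\begin{document}
\maketitle

\begin{abstract}
The gamma Markov chain prior for a Poisson intensity on an interval has an explicit density and gamma full conditionals, and has been observed to be insensitive to the number of bins $N$. We ask whether these properties survive in dimension $d\ge2$, given $n$ independent realisations of the process.

We first prove a general obstruction. Take any nearest-neighbour Markov field that treats all lattice directions alike and whose boundary has been sent to infinity. Whatever its state space, interaction and hyperprior, its draws approximate a given function no better than a constant does as $N\to\infty$. Posterior draws fail in the same way if the marginal likelihood stays away from zero. For the nearest-neighbour gamma field on a finite box we also bound the contraction rate from below, for every hyperprior. For $d\ge3$ and $N\ge n$ the bound is polynomially slower than the minimax rate.

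We then construct gamma Markov sheets of any order $r$, in any dimension, with an explicit density and gamma full conditionals. Assume that the intensity is bounded away from zero and infinity and that the dyadic grid is fine enough. With one hyperparameter, whose prior depends on $n$ and $N$, the posterior adapts to mixed Sobolev smoothness $s\in(1/2,r]$ at the exact minimax rate. It adapts to anisotropic H\"older exponents in $(0,1]$ up to a logarithmic factor. No upper bound on $N$ is needed.
\end{abstract}

\section{Introduction}

A common way to estimate an intensity function is to make it constant on many small bins and to tie neighbouring heights together by a Markov prior. The hope is that the grid then becomes a numerical detail, while a hyperparameter learned from the data decides how much to smooth. \citet{gmss} demonstrated this by simulation for the gamma Markov chain (GMC) on an interval. They left its multi-dimensional extension and its frequentist analysis for future work. We show that the natural extension fails, for a reason that has nothing to do with gamma distributions, and we give one that succeeds.

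\subsection{Setting}

We observe independent Poisson processes $X^{(n)}=(X_1,\dots,X_n)$ on $[0,1]^d$ with a positive integrable intensity $\lambda_0=e^f$. For an integer $m$, let $N=m^d$, $W=\{1,\dots,m\}^d$ and $B_k=\prod_{a=1}^d((k_a-1)/m,k_a/m]$. The model is
\begin{equation}\label{eq:model}
\lambda=\sum_{k\in W}\psi_k\mathbf 1_{B_k},\qquad \psi_k=e^{u_k}.
\end{equation}

For $d=1$, the GMC with smoothing parameter $\alpha$ makes the ratios $\psi_k/\psi_{k-1}$ independent, each distributed as a ratio of two independent gamma variables of shape $\alpha$. It has three attractions.
\begin{enumerate}
\item Its density is explicit, normalising constant included, so that $\alpha$ is easily updated.
\item With auxiliary variables, the heights have gamma full conditionals.
\item Inference does not appear to deteriorate when $N$ is increased.
\end{enumerate}
We formalise the third property as a bound on the posterior error that holds for all sufficiently large $N$.

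\subsection{Literature overview}

Gamma Markov chains and fields come from signal processing \citep{cemgil07,dikmen10}; see \citet{belomestny23} for a survey of their non-parametric use in one dimension. On a lattice the normalising constant is intractable \citep[see, e.g.,][]{tachella19}.

Grid refinement has been studied for particular priors. The planar Gaussian intrinsic autoregression tends to a generalised random field \citep{besag05}. \citet{lassas04} showed that the one-dimensional total variation prior cannot keep its edge-preserving character under refinement. This led to Cauchy difference priors \citep{markkanen19} and to priors with independent stable mixed differences \citep{chada19}. We know of no earlier result on grid refinement of priors that allows arbitrary interactions.

Contraction rates for Poisson intensities are known for spline priors \citep{belitser15} and sigmoidal Gaussian priors \citep{kirichenko15}, and in Sobolev norms under an exponential link \citep{dolera26}. \citet{bach21} treat penalised regression splines with more knots than necessary, using hyperpriors that depend on $n$. Minimax rates for mixed smoothness in Gaussian models go back to \citet{lin00} and \citet{neumann00}.

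Our negative results use tools from statistical mechanics. Reflection positivity was developed by \citet{fils78}. The idea of combining its spectral consequences along an axis and along a diagonal is that of the sliding-scale infrared bound of \citet{adc21} for Ising and $\varphi^4$ models. The monotonicity of fields whose interactions are Gaussian scale mixtures is taken from \citet{buchholz21} and \citet{sellke24}. We prove the versions we need.

\subsection{Contribution}

Theorem~\ref{thm:nogo} concerns nearest-neighbour fields with the same symmetric interaction on every edge and the boundary at infinity. It shows that on fine grids their draws lose all spatial structure. The interaction may be non-convex, may involve hidden states and may change arbitrarily with $N$. Hence no choice of tails or scaling gives such a prior a non-constant limit in measure. Theorem~\ref{thm:lower} is a quantitative counterpart for the gamma field on a finite box.

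Theorem~\ref{thm:sheet} shows that all three properties can nevertheless be had in every dimension. We replace ratios of neighbouring heights by ratios of products of heights, with exponents given by the Thue--Morse sequence. This gives smoothing of any order while every height enters to the first power, which preserves conjugacy. On fine grids, the posterior contracts over mixed Sobolev balls at the minimax rate, including the power of the logarithm. The dimension affects the rate only through that power.

\subsection{Structure of the paper}

Section~\ref{sec:nn} treats nearest-neighbour priors and Section~\ref{sec:sheet} the gamma Markov sheet. Section~\ref{sec:disc} discusses the scope of the results. The proofs are in Appendix~\ref{app}.

\subsection{Notation}

We write $a\lesssim b$ for an inequality up to a constant that is free of $n$ and $N$, and $a\asymp b$ if also $b\lesssim a$. Vectors indexed by $W$ are identified with step functions. The $L_p$-norm of a function is $\|\cdot\|_p$, the $\ell_p$-norm of a vector is $|\cdot|_p$, and the Frobenius norm is $|\cdot|_F$. Convergence in measure is metrised by
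\[
\dist(u,f)=\int_{[0,1]^d}\min\{1,|u(x)-f(x)|\}\dd x .
\]
The gamma law with shape $a$ and rate $b$ is $\g(a,b)$, and $\operatorname{Exp}(b)=\g(1,b)$. Expectation over the data is $\ee_0$. For an edge $e$ with a fixed orientation, $\nabla_eu$ is the increment of $u$ along it.

\section{Nearest-neighbour priors}\label{sec:nn}

\subsection{Likelihood}

Let $H_k$ be the total number of points in $B_k$, and put $w=n/N$. Up to a factor free of $\lambda$ and $N$, the likelihood $L(\lambda)$ is $e^{-n\int\lambda}$ times the product of $\lambda$ over all observed points. Under \eqref{eq:model},
\begin{equation}\label{eq:lik}
L(\lambda)=\prod_{k\in W}\psi_k^{H_k}e^{-w\psi_k}.
\end{equation}
A prior $\Pi_N$ has marginal likelihood $\ML_N=\int L\dd\Pi_N$.

\subsection{Prior}

The increments of $u$ under the GMC have density
\[
q_\alpha(x)=\frac{\Gamma(2\alpha)}{\Gamma(\alpha)^2}\,\{2\cosh(x/2)\}^{-2\alpha},
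\qquad\text{so that}\qquad -\alpha/2\le(\log q_\alpha)''\le0 .
\]
If $\xi\sim q_\alpha$ and $|\operatorname{Re}t|<\alpha$, then
$\ee e^{t\xi}=\Gamma(\alpha+t)\Gamma(\alpha-t)/\Gamma(\alpha)^2=\prod_{j\ge0}\{1-t^2/(\alpha+j)^2\}^{-1}$.
Thus $\xi$ is a Gaussian scale mixture, with random variance $\sum_j2E_j/(\alpha+j)^2$ for independent standard exponential $E_j$. Moreover,
\begin{equation}\label{eq:mgf}
\ee e^{t\xi}\le e^{3t^2/\alpha}\qquad\text{for }\alpha\ge1,\ -\alpha/2\le t\le\alpha/2 .
\end{equation}

A general nearest-neighbour field on a finite cube $\Lambda\subset\zz^d$ has the law
\begin{equation}\label{eq:field}
P_\Lambda(\dd\sigma)\propto\prod_{\{x,y\}\subset\Lambda:\,|x-y|_1=1}Q(\sigma_x,\sigma_y)\prod_{x\in\Lambda}\nu(\dd\sigma_x),
\qquad u_x=\phi(\sigma_x).
\end{equation}
We allow two cases.
\begin{itemize}
\item In the \emph{proper} case, $\nu$ is a $\sigma$-finite measure on an arbitrary state space, $Q\ge0$ is symmetric, $\phi$ is real-valued, and \eqref{eq:field} is normalisable.
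\item In the \emph{intrinsic} case, $\nu$ is Lebesgue measure, $u=\sigma$ and $Q(\sigma,\sigma')=q(\sigma-\sigma')$ for a bounded even density $q$. One site is pinned at zero. The law of the differences $u_x-u_y$ does not depend on which.
\end{itemize}

\begin{assump}\label{ass:nn}
Conditionally on its hyperparameters, the prior $\Pi_N$ is obtained from a field \eqref{eq:field} by sending the boundary to infinity. That is, the finite-dimensional laws of the differences $u_x-u_y$ under $P_\Lambda$ converge weakly along every sequence of cubes increasing to $\zz^d$, and under the prior the differences on $W$ have the limit law.
\end{assump}

The state space, $Q$, $\nu$, $\phi$, the hyperprior and the law of the overall level of $u$ are unrestricted, and may depend on $N$ and $n$. The limit exists, for example, for positive finite-state models with a unique Gibbs measure. By the next lemma, it also exists for the gamma, Gaussian, Laplace, Cauchy and Student interactions, for all parameter values.

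\begin{lemma}\label{lem:limit}
In the intrinsic case, the limit in Assumption~\ref{ass:nn} exists whenever $q$ is a bounded Gaussian scale mixture.
\end{lemma}

\subsection{Bayesian asymptotics}

Let $\varrho(f)=\inf_{c\in\rr}\dist(c,f)$ be the error of the best constant approximation to $f$. It is positive unless $f$ is constant almost everywhere.

\begin{thm}\label{thm:nogo}
Let $d\ge2$. For every measurable $f\colon[0,1]^d\to\rr$ and every $\varrho<\varrho(f)$,
\[
\sup_{\Pi_N}\ \Pi_N\bigl(\dist(u,f)\le\varrho\bigr)\longrightarrow0\qquad\text{as }N\to\infty,
\]
where the supremum is over all priors satisfying Assumption~\ref{ass:nn}. In particular, if a sequence of such priors converges weakly in the topology of convergence in measure, then its limit is concentrated on constant functions.
\end{thm}

\begin{cor}\label{cor:post}
Let $d\ge2$, fix $n$, and let the priors $\Pi_N$ satisfy Assumption~\ref{ass:nn}. If $\liminf_N\ML_N>0$ almost surely, then for every $\varrho<\varrho(f)$,
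\[
\ee_0\bigl[\Pi_N(\dist(u,f)\le\varrho\mid X^{(n)})\bigr]\longrightarrow0\qquad\text{as }N\to\infty .
\]
The condition on $\ML_N$ holds if the prior laws of $\int\lambda$ and of $\log\lambda(x)$ are tight, uniformly in $N$ and $x$.
\end{cor}

The radius $\varrho(f)$ does not depend on $n$. However large the sample, posterior draws on a fine enough grid are no closer to the truth than a homogeneous intensity. The same proof applies with any positive link in place of the exponential. If the link is bounded away from zero and infinity, the condition on $\ML_N$ is automatic.

For the gamma field we can dispense with both the boundary at infinity and the condition on $\ML_N$.

\begin{assump}\label{ass:gamma}
Given $\alpha$, the differences of $u$ follow the intrinsic field \eqref{eq:field} on $\Lambda=W$ with $q=q_\alpha$. The mean of $u$ has a flat prior. The hyperprior on $\alpha$ is any probability measure on $(0,\infty)$, and may depend on $n$ and $N$.
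\end{assump}

The posterior is proper once a point has been observed. Put $\Lambda_N=\log N$ if $d=2$, and $\Lambda_N=N^{1-2/d}$ if $d\ge3$.

\begin{thm}\label{thm:lower}
Let $d\ge2$, $0<h\le1$ and $N=N_n\ge n$, and let Assumption~\ref{ass:gamma} hold. There are a constant $c=c(d,h)>0$ and functions $f_n$, with $|f_n|\le1$ and $|f_n(x)-f_n(y)|\le2\pi|x-y|_2^h$, such that under $\lambda_0=e^{f_n}$,
\[
\liminf_{n\to\infty}\ \ee_0\Bigl[\Pi_N\Bigl(\|u-f_n\|_1\ge c\min\bigl\{1,(\Lambda_N/n)^{h/(2h+2)}\bigr\}\Bigm| X^{(n)}\Bigr)\Bigr]\ge\frac13 .
\]
If $\Lambda_N\ge n$, one can take $f_n(x)=\cos(2\pi x_1)$ for all $n$.
\end{thm}

For $d\ge3$ the radius is at least of order $n^{-h/(dh+d)}$, against the minimax rate $n^{-h/(2h+d)}$. So the loss is polynomial already with one bin per observed point. If $\Lambda_N\ge n$, the posterior is inconsistent at a fixed analytic intensity.

\section{Gamma Markov sheet prior}\label{sec:sheet}

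Fix $d\ge1$ and an order $r\ge1$, and let $m$ be a power of two. Define signs $t_j=\pm1$ by
\begin{equation}\label{eq:tm}
\prod_{a=0}^{r-1}\bigl(1-z^{2^a}\bigr)=\sum_{j=0}^{2^r-1}t_jz^j .
\end{equation}
These are the Thue--Morse signs. Like $(1-z)^r$, the polynomial has a zero of order $r$ at $z=1$.

To release the field at the boundary, we pad the grid to $I=\{-m+1,\dots,m\}^d$ and set $\psi_k=1$ whenever some $k_a\le-m$. For $j\in\{0,\dots,2^r-1\}^d$ write $t_j=t_{j_1}\cdots t_{j_d}$, and for $k\in I$ put
\[
A_k^{\pm}=\prod_{j:\,t_j=\pm1}\psi_{k-j},\qquad
(\cD u)_k=\log\frac{A_k^+}{A_k^-}=\sum_jt_ju_{k-j}.
\]
The \emph{gamma Markov sheet} of order $r$ with parameter $\alpha$ is defined by
\begin{equation}\label{eq:sheet}
\xi_k=(\cD u)_k,\ k\in I,\quad\text{are independent with density }q_\alpha .
\end{equation}
The matrix $\cD$ is triangular with unit diagonal, so this determines the law of $u$. For $d=r=1$ the transitions are those of the GMC. For $d=2$ and $r=1$ the independent quantities are the cross-ratios $\psi_{i,j}\psi_{i-1,j-1}/(\psi_{i-1,j}\psi_{i,j-1})$.

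\subsection{Sampling from the posterior}

Since $\det\cD=1$, the prior is the $u$-marginal of the probability density
\begin{equation}\label{eq:joint}
p(u,z\mid\alpha)=\prod_{k\in I}\frac{(A_k^+A_k^-)^\alpha z_k^{2\alpha-1}}{\Gamma(\alpha)^2}\,e^{-z_k(A_k^++A_k^-)}
\end{equation}
on $\rr^I\times(0,\infty)^I$. Let $I_i$ be the set of $k\in I$ for which $\psi_i$ is a factor of $A_k^+$ or $A_k^-$. Let $A_{k,i}$ be that product with the factor $\psi_i$ removed. Put $w_i=w$ on $W$, and $H_i=w_i=0$ on $I\setminus W$. From \eqref{eq:lik} and \eqref{eq:joint}, the full conditionals are
\begin{align*}
z_k\mid\text{rest}&\sim\g\bigl(2\alpha,\ A_k^++A_k^-\bigr),\\
\psi_i\mid\text{rest}&\sim\g\Bigl(\alpha|I_i|+H_i,\ w_i+\sum_{k\in I_i}z_kA_{k,i}\Bigr).
\end{align*}
For fixed $d$ and $r$, a sweep takes $O(N)$ operations. Ordinary differences of order $r\ge2$ would put higher powers of $\psi_i$ into the exponent of \eqref{eq:joint}, which is why we use \eqref{eq:tm}.

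\subsection{Hyperparameters}

As \eqref{eq:joint} is normalised, a Metropolis step for $\alpha$ involves no unknown constant. We give $\alpha$ the following prior.

\begin{assump}\label{ass:hyper}
The prior $\Pi_N$ is \eqref{eq:sheet} with $\alpha=nN^{2r-1}D^{-2r}$, where $D\sim\operatorname{Exp}((\log n)^{d-1})$.
\end{assump}

The quantity $D(\log n)^{d-1}$ plays the role of an effective number of parameters. Its law does not involve $N$ or the smoothness of $f$.

\subsection{Bayesian asymptotics}

\begin{assump}\label{ass:truth}
For some $R>0$, the function $f=\log\lambda_0$ satisfies one of the following conditions.
\begin{enumerate}
\item[(a)] \emph{Mixed Sobolev smoothness.} For some $s\in(1/2,r]$, $f$ has an extension to $\rr^d$ with $\int\prod_a(1+\omega_a^2)^s|\hat f(\omega)|^2\dd\omega\le R^2$. In this case put $b_N=m^{-\min(s,1)}$.
\item[(b)] \emph{Anisotropic H\"older smoothness.} We have $|f|\le R$ and $|f(x)-f(y)|\le R\sum_a|x_a-y_a|^{h_a}$, with all $h_a\in(0,1]$. In this case put $s=(\sum_ah_a^{-1})^{-1}$ and $b_N=m^{-\min_ah_a}$.
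\end{enumerate}
\end{assump}

In both cases $f$ is bounded, and replacing $f$ by its bin averages causes an $L_2$-error of order at most $b_N$.

\begin{thm}\label{thm:sheet}
Let Assumptions~\ref{ass:hyper} and \ref{ass:truth} hold, and let $N=N_n\ge n^{1/(2s+1)}$. Put
\[
\varepsilon_n=\left(\frac{(\log n)^{d-1}}{n}\right)^{s/(2s+1)} .
\]
Then for every sequence $M_n\to\infty$,
\[
\ee_0\Bigl[\Pi_N\Bigl(\|\sqrt\lambda-\sqrt{\lambda_0}\|_2+\|u-f\|_1\ge M_n(\varepsilon_n+b_N)\Bigm| X^{(n)}\Bigr)\Bigr]\longrightarrow0 ,
\]
uniformly over $f$ in the given class and over such $N$.
\end{thm}

The rate is therefore $\varepsilon_n$ on every grid with $b_N\lesssim\varepsilon_n$ and $N\ge n^{1/(2s+1)}$, however fine. In case (b) it is within a logarithmic factor of the usual anisotropic rate $n^{-s/(2s+1)}$. In case (a) it cannot be improved, by the following standard bound.

\begin{lemma}\label{lem:minimax}
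Over the class in Assumption~\ref{ass:truth}(a), $\inf_{\hat\lambda}\sup_f\ee_0\|\hat\lambda^{1/2}-\lambda_0^{1/2}\|_2^2\gtrsim\varepsilon_n^2$.
\end{lemma}

\begin{rem}
The proof of Theorem~\ref{thm:nogo} uses that a diagonal plane $x_1=x_2$ separates the neighbourhood graph. The sheet couples diagonally adjacent bins, so this fails already for $r=1$.
\end{rem}

\section{Discussion}\label{sec:disc}

Within the class of Assumption~\ref{ass:nn}, the difficulty with fine grids lies in the neighbourhood structure, and no choice of potential removes it. Products of heights remove it at no cost in conjugacy.

Theorem~\ref{thm:nogo} needs the same interaction in all directions and the boundary at infinity. On a finite box we have treated only the gamma field. Both negative theorems concern draws as functions. They do not exclude a useful posterior mean, or a limit that is a singular random measure. For $d=2$ the deterioration that we prove is only logarithmic in $N$.

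Theorem~\ref{thm:sheet} uses a hyperprior that depends on $n$ and $N$, and an intensity bounded away from zero. We have not bounded the mixing time of the Gibbs sampler or tested it numerically.

\appendix
\section{Proofs of the technical results}\label{app}

\subsection{Gaussian scale mixtures}

Let $q$ be a bounded Gaussian scale mixture whose variance has law $\rho$. On a finite connected graph, attach a variance $\tau_e$ to each edge of the intrinsic field. Given $\tau$, the increments $\nabla_eu$ are independent $N(0,\tau_e)$ variables conditioned to sum to zero around every cycle. By the matrix-tree theorem, $\tau$ has density proportional to $U(\tau)^{-1/2}$ with respect to the product of the laws $\rho$, where
\[
U(\tau)=\sum_{T\text{ spanning tree}}\ \prod_{e\notin T}\tau_e .
\]
Conditioning reduces Gaussian variances, so $\var(\sum_e\theta_e\nabla_eu\mid\tau)\le\sum_e\theta_e^2\tau_e$ for real $\theta_e$. As $U^{-1/2}$ is decreasing, Harris' inequality gives
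\begin{equation}\label{eq:dom}
\ee\exp\Bigl(\sum_e\theta_e\nabla_eu\Bigr)\le\prod_e\int e^{\theta_e^2\tau/2}\rho(\dd\tau)=\prod_e\int e^{\theta_ex}q(x)\dd x .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
The function $U(\tau)/\prod_e\tau_e$ is the spanning tree polynomial in the conductances $1/\tau_e$. Its logarithmic derivative in one conductance is the effective resistance across that edge, which decreases in the other conductances. Hence $U^{-1/2}$ is log-supermodular. By the FKG inequality, decreasing functions of $\tau$ are positively correlated.

Let $a$ be a finitely supported real vector with zero sum. Then $\ee e^{i\langle a,u\rangle}=\ee e^{-\mathcal R_\tau(a)/2}$, where $\mathcal R_\tau(a)$ is the least energy of a flow with divergence $a$. This energy increases in $\tau$ and decreases when edges are added.

Attaching a new vertex by a single edge does not change $\ee e^{i\langle a,u\rangle}$. Adding an edge between existing vertices $x$ and $y$ reweights the law of the old variances by
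\[
\int\{\tau'+\mathcal R_\tau(\delta_x-\delta_y)\}^{-1/2}\rho(\dd\tau'),
\]
a decreasing function of $\tau$. So this operation can only increase $\ee e^{i\langle a,u\rangle}$.

The characteristic function is thus increasing in $\Lambda$, and has the same limit along all exhaustions. The limit lies between a finite-volume characteristic function and $1$, so it is continuous at zero. L\'evy's continuity theorem completes the proof.
\end{proof}

\subsection{The general obstruction}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
All bounds below are uniform in the field, so we may condition on the hyperparameters. Fix $t\in\rr$. The limit law of the differences is invariant under translations and lattice symmetries, since these map exhaustions by cubes to exhaustions by cubes. Hence
\[
C(x-y)=\ee e^{it(u_x-u_y)}=\int_{(-\pi,\pi]^d}e^{i\omega\cdot(x-y)}S(\dd\omega)
\]
for a probability measure $S$ on the torus that is invariant under permutations and sign changes of the coordinates.

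\medskip\noindent\emph{Step 1: reflection positivity.}
Let $\vartheta$ be the reflection in the plane $x_1=0$ or in the plane $x_1=x_2$. Take $\Lambda$ centred at the origin, and pin the origin in the intrinsic case. No edge joins the two open half-spaces. Given the states on the plane, the two halves are therefore independent and have mirror-image laws.

Let $F=\sum_xc_xe^{itu_x}$ be a finite sum over one closed half-space, and let $F'$ be its mirror image. Then $\ee[F\overline{F'}]=\ee|\ee[F\mid\text{plane}]|^2\ge0$. In the limit,
\begin{equation}\label{eq:rp}
\sum_{x,y}c_x\overline{c_y}\,C(x-\vartheta y)\ge0 .
\end{equation}

\medskip\noindent\emph{Step 2: two monotonicity properties.}
We use only sites with $x_3=\dots=x_d=0$ and omit these coordinates. For $|y|<1$, let
\[
\pi_y(\omega)=\frac1{2\pi}\,\frac{1-y^2}{(1-y)^2+4y\sin^2(\omega/2)} .
\]
This is the density with Fourier coefficients $y^{|l|}$. For $y=1$ and $y=-1$ the corresponding measures are point masses at $0$ and $\pi$. On $(0,\pi)$, the function $\omega^2\pi_y(\omega)$ is non-decreasing for all $|y|<1$, and $\pi_y$ is non-increasing for $0\le y<1$.

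Apply \eqref{eq:rp} for the plane $x_1=0$, with coefficients $c_l\beta_j$ at the sites $(l,j)$, $l\ge0$. With $\beta(\omega)=\sum_j\beta_je^{ij\omega}$, the sequence
\[
\gamma(l)=\int e^{il\omega_1}|\beta(\omega_2)|^2S(\dd\omega)
\]
is even and bounded, and the matrix $(\gamma(l+l'))_{l,l'\ge0}$ is positive semidefinite. Trigonometric polynomials are dense in $L_2$ of the marginal of $S$, so the same holds when $\beta$ is the indicator of a Borel set $E$. By Hamburger's moment theorem, $\gamma(l)=\int y^{|l|}\mu(\dd y)$ for a positive measure $\mu$. Since $\gamma$ is bounded, $\mu$ is supported on $[-1,1]$. This proves:
\begin{enumerate}
\item[(A)] On $(0,\pi)$, the measure $S(\omega_1\in\cdot\,,\ \omega_2\in E)$ has a density $p$ such that $\omega^2p(\omega)$ is non-decreasing.
\end{enumerate}

Next put $\omega_\pm=\omega_1\pm\omega_2$ modulo $2\pi$, and fix $\epsilon\in\{0,1\}$. Apply \eqref{eq:rp} for the plane $x_1=x_2$, with coefficients $c_l\beta_j$ at the sites $(j+l+\epsilon,\,j-l)$, $l\ge0$. For two such sites,
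\[
x-\vartheta x'=(l+l'+\epsilon)(1,-1)+(j-j')(1,1).
\]
So the even sequence $\gamma(l)=\int e^{il\omega_-}\mathbf 1_E(\omega_+)S(\dd\omega)$ makes both $(\gamma(l+l'))$ and $(\gamma(l+l'+1))$ positive semidefinite. By Stieltjes' moment theorem, the representing measure is now supported on $[0,1]$. This proves:
\begin{enumerate}
\item[(B)] On $(0,\pi)$, the measure $S(\omega_-\in\cdot\,,\ \omega_+\in E)$ has a non-increasing density. Its value at $\omega$ is therefore at most $S(\omega_+\in E)/\omega$.
\end{enumerate}

\medskip\noindent\emph{Step 3: small dyadic shells carry little mass.}
Let $0<8\kappa\le K\le1$, and define
\[
T_K=\{K\le\omega_1\le2K,\ |\omega_2|\le2\kappa\},\qquad T_\kappa=\{\kappa\le\omega_1\le2\kappa,\ |\omega_2|\le2\kappa\}.
\]
By (A) and a change of scale, $S(T_\kappa)\le(K/\kappa)S(T_K)$.

On $T_K$ we have $\omega_+\in J_K=[3K/4,9K/4]$ and $|\omega_--\omega_+|\le4\kappa$. Partition $J_K$ into intervals $E$ of length at most $\kappa$. On $T_K\cap\{\omega_+\in E\}$, the variable $\omega_-$ lies in an interval of length at most $9\kappa$ inside $[K/4,\pi)$. Applying (B) and summing over $E$ gives
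\[
S(T_K)\le\frac{36\kappa}{K}\,S(\omega_+\in J_K),\qquad\text{and hence}\qquad S(T_\kappa)\le36\,S(\omega_+\in J_K).
\]
The intervals $J_K$ with $K=1,4^{-1},4^{-2},\dots$ are disjoint, and $S$ has mass one. Thus $S(T_\kappa)\lesssim1/\log(1/\kappa)$. By symmetry,
\begin{equation}\label{eq:shell}
S(\kappa\le|\omega|_\infty\le2\kappa)\le\frac{C_d}{\log(1/\kappa)},\qquad 0<\kappa\le1/8,
\end{equation}
where $C_d$ depends only on $d$.

\medskip\noindent\emph{Step 4: Fourier coefficients.}
Fix $k\in\zz^d\setminus\{0\}$ and let $m$ be large. Integrating bin by bin,
\[
\ee\Bigl|\int_{[0,1]^d}e^{itu(x)-2\pi ik\cdot x}\dd x\Bigr|^2\le\int\Phi(\omega)^2S(\dd\omega),
\qquad
\Phi(\omega)=\Bigl|\frac1N\sum_{x\in W}e^{i(\omega-2\pi k/m)\cdot x}\Bigr| .
\]
The function $\Phi$ vanishes at zero and has Lipschitz constant $O(m)$. Summing the geometric series in the largest coordinate of $\omega$ gives a second bound. Together,
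\[
\Phi(\omega)\le C_{k,d}\min\{m|\omega|_\infty,\ (m|\omega|_\infty)^{-1}\}.
\]
Sum \eqref{eq:shell} over the dyadic shells in $|\omega|_\infty\le m^{-1/2}$, and use $\Phi^2\lesssim1/m$ elsewhere. This shows that $\int\Phi^2\dd S\le C'_{k,d}/\log m$.

Now approximate by trigonometric polynomials and use $|e^{itu}|=1$. For every $g\in L_2([0,1]^d)$ we obtain
\begin{equation}\label{eq:homog}
\sup_{\Pi_N}\ \ee\Bigl|\int e^{itu}g-\int e^{itu}\int g\Bigr|\longrightarrow0 .
\end{equation}
The modulus depends only on the differences of $u$, so the level of $u$ is irrelevant.

\medskip\noindent\emph{Step 5: conclusion.}
We have $(1-|y|)_+=\int e^{ity}p(t)\dd t$ for the probability density $p(t)=(1-\cos t)/(\pi t^2)$. Use \eqref{eq:homog} with $g=e^{-itf}$, and dominated convergence in $t$. Uniformly in $\Pi_N$,
\[
1-\dist(u,f)=\iint(1-|u(x)-f(y)|)_+\dd y\dd x+o_P(1)\le1-\varrho(f)+o_P(1).
\]
This is the first claim. By the portmanteau theorem, a weak limit gives mass zero to an open ball around each non-constant $f$. The space is separable, so the second claim follows.
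\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:post}]
Let $A=\{\dist(u,f)\le\varrho\}$. Then
\[
\ee_0\Bigl[\frac{\ML_N}{L(\lambda_0)}\,\Pi_N(A\mid X^{(n)})\Bigr]=\int_A\ee_0\frac{L(\lambda)}{L(\lambda_0)}\dd\Pi_N=\Pi_N(A)\to0 .
\]
Since $\liminf\ML_N>0$, the posterior probability tends to zero in probability, and hence in mean.

For the last statement, suppose that $M$ points are observed. By tightness and a union bound there is a $B$, free of $N$, such that with prior probability at least $1/2$ we have $\int\lambda\le B$ and $\lambda\ge1/B$ at all $M$ points. Thus $\ML_N\ge B^{-M}e^{-nB}/2$.
\end{proof}

\subsection{The gamma field on a box}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $G=\log N$ if $d=2$ and $G=1$ otherwise, so that $\Lambda_N=Gm^{d-2}$. Let
\[
K=\lceil(n/\Lambda_N)^{1/(2h+2)}\rceil,\qquad\varepsilon=K^{-h},\qquad f_n(x)=\varepsilon\cos(2\pi Kx_1).
\]
Then $f_n$ has the stated regularity, and $\varepsilon$ has the order of the stated radius. For large $n$ we have $K\le m$ and $K^2\Lambda_N\ge n\varepsilon^2$, and $n\varepsilon^2\to\infty$. The total number of points $M$ lies in $[1,3n]$ with probability tending to one, and we work on this event.

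Let $\alpha_0=AG/\varepsilon^2$, with a constant $A\ge2$ to be chosen. We condition the posterior on $\alpha>\alpha_0$ and on $\alpha\le\alpha_0$ in turn, omitting a case if it has prior probability zero.

\medskip\noindent\emph{Large $\alpha$: the field is too stiff.}
Let $\Pi'$ be the prior of $\tilde u=u-\int u$ given $\alpha>\alpha_0$. Put $F(u)=\int u(x)\cos(2\pi Kx_1)\dd x$. Summation by parts gives $F(u)=\sum_e\theta_e\nabla_eu$, where the sum is over edges in the first direction and $|\theta_e|\le m^{1-d}/K$. For each $\alpha>\alpha_0$, apply \eqref{eq:dom} and \eqref{eq:mgf} to $tF$ with $t=\alpha\varepsilon K^2m^{d-2}/24$. Markov's inequality gives
\begin{equation}\label{eq:stiff}
\Pi'(F\ge\varepsilon/4)\le\exp(-\alpha_0\varepsilon^2K^2m^{d-2}/192)\le\exp(-An\varepsilon^2/192).
\end{equation}

After the level is integrated out, the likelihood of $\tilde u$ is proportional to $\prod_{j=1}^Mp_u(x_j)$. Here $p_u=e^{\tilde u}/\int e^{\tilde u}$, and the $x_j$ are the observed points.

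Effective resistances between sites of $W$ are $O(G)$. Averaging unit current flows therefore writes each $\tilde u_i$ as $\sum_e\theta'_e\nabla_eu$, with $|\theta'_e|\le1$ and $\sum_e\theta_e'^2\lesssim G$. By \eqref{eq:dom} and \eqref{eq:mgf}, $\int e^{\tilde u_i}\dd\Pi'\le e^{C\varepsilon^2}$. As $\tilde u$ is centred under $\Pi'$, two applications of Jensen's inequality give
\[
\int\prod_jp_u(x_j)\dd\Pi'\ge e^{-CM\varepsilon^2}.
\]

Given $M$, the points are independent with density $p_0\propto e^{f_n}$. The mean and variance of $\sum_j\log p_0(x_j)$ are $O(n\varepsilon^2)$. The mean of $\int_{F\ge\varepsilon/4}\prod_j(p_u/p_0)(x_j)\dd\Pi'$ is the left side of \eqref{eq:stiff}. So, with probability tending to one,
\[
\Pi_N(F\ge\varepsilon/4\mid X^{(n)},\alpha>\alpha_0)\le\exp\{(C'-A/192)n\varepsilon^2\},
\]
where $C'$ does not depend on $A$. Fix $A>192C'$. Since $F(f_n)=\varepsilon/2$, the inequality $F(u)<\varepsilon/4$ implies $\|u-f_n\|_1>\varepsilon/4$. The latter event thus has conditional posterior probability tending to one.

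\medskip\noindent\emph{Small $\alpha$: the field is too rough.}
Fix $\alpha\le\alpha_0$, and let $\ee$ refer to the posterior given $\alpha$. Its density is proportional to $e^{-V}$, where
\[
V(u)=-\sum_e\log q_\alpha(\nabla_eu)+\sum_j(we^{u_j}-H_ju_j)
\]
is convex. Put $\kappa_j=w\ee e^{u_j}$. Integration by parts in the constant direction gives $\sum_j\kappa_j=M$.

For a vector $\varphi$ with $\varphi_i=1$, integration by parts also gives $\ee[(u_i-\ee u_i)\partial_\varphi V]=1$ and $\ee(\partial_\varphi V)^2=\ee\partial_\varphi^2V$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cr}
\frac1{\var u_i}\le\frac\alpha2\sum_e(\nabla_e\varphi)^2+\sum_j\kappa_j\varphi_j^2 .
\end{equation}
If $d\ge3$, take $\varphi=\delta_i$. If $d=2$, take
\[
\varphi_j=\Bigl(1-\frac{\log(1+|j-i|_\infty)}{\log(1+\ell)}\Bigr)_+,\qquad\ell=\frac{(N/n)^{1/2}}{\varepsilon}.
\]
Here $\log\ell\gtrsim\log N$. Indeed, $\ell\ge N^{1/4}$ if $N\ge n^2$, and otherwise $\varepsilon$ is polynomially small in $n$.

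In both cases $\sum_e(\nabla_e\varphi)^2\lesssim1/G$, and the last sum in \eqref{eq:cr} has average $O(\varepsilon^{-2})$ over $i$. Hence $\var u_i\gtrsim\varepsilon^2$ for at least half of the sites. Each $u_i$ has a log-concave law, so $\ee|u_i-a|\gtrsim(\var u_i)^{1/2}$ for all real $a$. It follows that $\ee\|u-f_n\|_1\gtrsim\varepsilon$.

We finish with the lemma of \citet{borell74}. If $Y$ is log-concave and $\pp(\|Y\|\le t)\ge2/3$ for a norm $\|\cdot\|$, then $\ee\|Y\|\le Ct$, with $C$ universal. Thus $\|u-f_n\|_1\ge c\varepsilon$ with posterior probability at least $1/3$, for every $\alpha\le\alpha_0$. Combining the two cases proves the theorem.
\end{proof}

\subsection{The gamma Markov sheet}

Let $\cG\colon\rr^I\to\rr^W$ be $\cD^{-1}$ followed by restriction to $W$, so that $u=\cG\xi$. We need a discrete multiwavelet basis, constructed as in \citet{alpert93}.

\begin{lemma}\label{lem:basis}
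There is an orthonormal basis $\{\varphi_a\}$ of $\rr^W$ in which each element has a level $l\in\{0,\dots,\log_2N\}$ and a box $S_a\subset I$, with the following properties.
\begin{enumerate}
\item[(i)] There are $O(2^l(l+1)^{d-1})$ elements of level $l$, and each site lies in $O((l+1)^{d-1})$ of their boxes.
\item[(ii)] At level $l$, both $\varphi_a$ and $\cG^\top\varphi_a$ are supported in $S_a$, and
\[
|S_a|\lesssim N2^{-l},\qquad|\varphi_a|_\infty\lesssim(N2^{-l})^{-1/2},\qquad|\cG^\top\varphi_a|_\infty\lesssim(N2^{-l})^{r-1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\cG$ is a tensor power. It suffices to treat $d=1$, and then to take tensor products and add the levels.

For $d=1$ we have $\cG_{ik}=g(i-k)$, where $g(j)=0$ for $j<0$ and $\sum_jg(j)z^j$ is the reciprocal of \eqref{eq:tm}. So $g(j)$ counts the partitions of $j$ into parts $1,2,4,\dots,b$, where $b=2^{r-1}$. In particular $0\le g(j)\le(j+1)^{r-1}$. The generating function is a proper rational function with denominator $(1-z^b)^r$. Hence for $j\ge0$, $g$ is a polynomial of degree less than $r$ on each residue class modulo $b$. Call such a function a quasi-polynomial.

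Let $V_l$ consist of the vectors that are quasi-polynomials on each dyadic block of length $m2^{-l}$. These spaces increase to $\rr^W$. At level $0$, take an orthonormal basis of $V_0$, with $S_a=I$. At level $l\ge1$, take an orthonormal basis of $V_l\ominus V_{l-1}$ whose elements are each supported in one block $S_a$ of length $m2^{1-l}$. There are at most $2rb$ elements per block, which gives (i).

For polynomials of degree less than $r$ on an arithmetic progression, the maximum and the root mean square are equivalent, uniformly in the length of the progression. This bounds $|\varphi_a|_\infty$.

If $l\ge1$ and $k\notin S_a$, then $g(\cdot-k)$ is a quasi-polynomial on $S_a$, and so is orthogonal to $\varphi_a$. If $k\in S_a$, the Cauchy--Schwarz inequality gives $|(\cG^\top\varphi_a)_k|\le|S_a|^{r-1/2}$.
\end{proof}

From now on, write $L=\log n$ and
\[
\alpha_J=nN^{2r-1}2^{-2rJ}=(n2^{-J})(N2^{-J})^{2r-1}.
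\]
This is the value of $\alpha$ at $D=2^J$. Let $P_J$ be the projection on the levels $l\le J$, and let $R_J=(1-P_J)\cG$. Summing the bounds of Lemma~\ref{lem:basis} over $l>J$ shows that, for $2^J\le n$,
\begin{gather}
w|R_J|_F^2\lesssim w\sum_{l>J}2^l(l+1)^{d-1}(N2^{-l})^{2r}\lesssim\alpha_J2^JL^{d-1},\label{eq:frob}\\
\text{every row and column of $R_J$ has $\ell_2$-norm}\ \lesssim L^d(N2^{-J})^{r-1/2}.\label{eq:rows}
\end{gather}

\begin{proof}[Proof of Theorem~\ref{thm:sheet}]
All constants depend only on $d$, $r$ and the class of $f$. Put $\delta=n(\varepsilon_n+b_N)^2$. Then $\delta\to\infty$, and $\delta\lesssim n^{1-\gamma}$ for some $\gamma>0$. Let $2^{J_0}$ be the largest power of two not exceeding $(n/L^{d-1})^{1/(2s+1)}$. Then
\[
2^{J_0}\le N,\qquad\alpha_{J_0}\ge n2^{-J_0}\to\infty,\qquad2^{J_0}L^{d-1}\asymp n2^{-2sJ_0}\asymp n\varepsilon_n^2\le\delta .
\]

Define $u^0$ by $\mu_k=\ee_0H_k=we^{u_k^0}$. Since $f$ is bounded and $e^{u^0}$ is the $L_2$-projection of $e^f$ on step functions, $\mu_k\asymp w$ and $\|u^0-f\|_2\lesssim b_N$. Put $v=u-u^0$ and $\eta=H-\mu$. The log-likelihood ratio of the counts is
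\[
\ell(u)=\langle\eta,v\rangle-\cK(v),\qquad\cK(v)=\sum_{k\in W}\mu_k(e^{v_k}-1-v_k),
\]
and $\ee_0e^{\ell(u)}=1$. Let $\Psi(v)=w\sum_{k\in W}(\cosh v_k-1)$. Then $\cK(v)+w|v|_2^2\lesssim\Psi(v)$.

\medskip\noindent\emph{Step 1: approximation.}
We construct $\xi^*$ such that $u^*=\cG\xi^*$ satisfies
\begin{equation}\label{eq:approx}
|u^*-u^0|_\infty\lesssim1,\qquad w|u^*-u^0|_2^2\lesssim\delta,\qquad\alpha_{J_0}|\xi^*|_2^2\lesssim\delta .
\end{equation}
Write $D_0=2^{J_0}$. In case (a), let $f^*$ have the Fourier transform $\hat f$ restricted to $\{\prod_a(1+\omega_a^2)\le D_0^2\}$. It is bounded because $s>1/2$. In case (b), extend $f$ by projecting each coordinate on $[0,1]$. Let $f^*$ be its convolution with a smooth, compactly supported product probability kernel with bandwidths $D_0^{-s/h_a}$. The product of these bandwidths is $1/D_0$.

Let $\chi$ be a fixed smooth function that equals one on $[0,1]^d$ and is supported in $[-1/2,2]^d$. In both cases,
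\[
\|f^*\|_\infty\lesssim1,\qquad\|(f^*-f)\mathbf 1_{[0,1]^d}\|_2\lesssim D_0^{-s},\qquad
\|\partial_1^r\cdots\partial_d^r(\chi f^*)\|_2\lesssim D_0^{r-s}.
\]
Let $u^*_k$ be the average of $\chi f^*$ over $B_k$. It vanishes if some $k_a\le-m$. Put $\xi^*=\cD u^*$. By \eqref{eq:tm}, $\cD$ is a product of $r$ first differences in each coordinate, with steps of order $1/m$. Hence $|\xi^*|_2^2\lesssim N^{1-2r}D_0^{2r-2s}$, and \eqref{eq:approx} follows.

\medskip\noindent\emph{Step 2: prior mass.}
The event $D\in[D_0/2,D_0]$ has prior probability at least $e^{-C\delta}$. Fix $D$ in this range, so that $\alpha\asymp\alpha_{J_0}$. Let $\pp$ be the law of $\xi$, which is symmetric and log-concave.

By \eqref{eq:rows}, each row of $R_{J_0}$ has squared norm $O(L^{2d}\alpha2^{J_0}/n)=o(\alpha)$. So \eqref{eq:mgf} applies, and with \eqref{eq:frob} it gives
\[
\ee\Psi(3R_{J_0}\xi)\lesssim w|R_{J_0}|_F^2/\alpha\lesssim\delta .
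\]
For large $C$, the symmetric convex set $\mathcal B=\{\xi:\Psi(3R_{J_0}\xi)\le C\delta\}$ therefore has probability at least $3/4$.

For $a$ of level $l\le J_0$, the variable $\sqrt w\langle\varphi_a,\cG\xi\rangle$ is centred with variance $O(2^{2r(J_0-l)})$, by Lemma~\ref{lem:basis}. Let $Y_a$ be its integer part. The Shannon entropy $\mathcal H$ of the vector $Y=(Y_a)$ satisfies
\[
\mathcal H\lesssim\sum_{l\le J_0}2^l(l+1)^{d-1}(1+J_0-l)\lesssim\delta .
\]
By Markov's inequality, with probability at least $3/4$ the vector $Y$ takes a value of probability at least $e^{-4\mathcal H}$. There are at most $e^{4\mathcal H}$ such values. So for some $y$ the convex set $\mathcal A=\mathcal B\cap\{Y=y\}$ has $\pp(\mathcal A)\ge e^{-4\mathcal H}/2$.

The set $\mathcal S=(\mathcal A-\mathcal A)/2$ is symmetric and contained in $\mathcal B$. By log-concavity,
\[
\pp(\mathcal S)\ge\{\pp(\mathcal A)\pp(-\mathcal A)\}^{1/2}\ge e^{-C\delta}.
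\]
On $\mathcal S$ we have $|\langle\varphi_a,\cG\xi\rangle|\le w^{-1/2}$ at all levels up to $J_0$. Therefore
\[
w|P_{J_0}\cG\xi|_2^2\lesssim\delta,\qquad|P_{J_0}\cG\xi|_\infty\lesssim L^{d-1}(2^{J_0}/n)^{1/2}\to0 .
\]

The bound $(\log q_\alpha)''\ge-\alpha/2$ gives $\{q_\alpha(x+a)q_\alpha(x-a)\}^{1/2}\ge q_\alpha(x)e^{-\alpha a^2/4}$. Since $\mathcal S$ is symmetric, it follows that
\[
\pp(\xi^*+\mathcal S)\ge e^{-\alpha|\xi^*|_2^2/4}\,\pp(\mathcal S)\ge e^{-C\delta}.
\]
At a point $\xi^*+\xi$ with $\xi\in\mathcal S$, we have $v=(u^*-u^0)+P_{J_0}\cG\xi+R_{J_0}\xi$. Convexity of $\Psi$ and \eqref{eq:approx} give $\Psi(v)\lesssim\delta$. Thus $\Pi_N(\Psi(v)\le C\delta)\ge e^{-C\delta}$.

Let $\bar v$ be the prior mean of $v$ on this event. Then $\var\langle\eta,\bar v\rangle\lesssim\delta$. By the inequalities of Jensen and Chebyshev, there is a constant $C_1$ such that, with probability tending to one,
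\begin{equation}\label{eq:evidence}
\int e^{\ell}\dd\Pi_N\ge e^{-C_1\delta}.
\end{equation}

\medskip\noindent\emph{Step 3: large values of $D$.}
Let $J\ge J_0$ be minimal with $2^JL^{d-1}\ge(C_1+1)\delta$. Then $2^JL^{d-1}\asymp\delta$, and
\[
\ee_0\int_{D>2^J}e^\ell\dd\Pi_N=\Pi_N(D>2^J)\le e^{-(C_1+1)\delta}.
\]
By \eqref{eq:evidence}, the posterior probability of $D>2^J$ tends to zero. On the complement, $\alpha\ge\alpha_J$.

\medskip\noindent\emph{Step 4: the noise.}
Put $\zeta=R_J^\top\eta$. Then
\begin{equation}\label{eq:split}
\ell(u)=\langle P_J\eta,v\rangle-\cK(v)+\langle\zeta,\xi\rangle-c_\eta,
\qquad c_\eta=\langle\eta,(1-P_J)(u^0-u^*)\rangle+\langle\zeta,\xi^*\rangle .
\end{equation}
Taking expectations, and using Lemma~\ref{lem:basis}(i), \eqref{eq:frob}, \eqref{eq:approx} and $\alpha_J\le\alpha_{J_0}$, we find
\begin{equation}\label{eq:l2}
|P_J\eta|_2^2/w=O_P(\delta),\qquad|\zeta|_2^2/\alpha_J=O_P(\delta),\qquad c_\eta=O_P(\delta).
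\end{equation}
We also claim that
\begin{equation}\label{eq:linf}
|P_J\eta|_\infty=o_P(w),\qquad|\zeta|_\infty=o_P(\alpha_J).
\end{equation}
For a fixed even $p$ and any vector $b$, the cumulants of the Poisson law give
\[
(\ee_0|\langle b,\eta\rangle|^p)^{1/p}\lesssim\sqrt w\,|b|_2+|b|_\infty .
\]
For $b=\varphi_a$ of level at most $J$, this is $O(\sqrt w)$. There are $O(n)$ such elements, so by Lemma~\ref{lem:basis},
\[
|P_J\eta|_\infty/w=O_P\bigl(n^{1/p}L^{d-1}(2^J/n)^{1/2}\bigr).
\]
As $2^J\lesssim n^{1-\gamma}$, this is $o_P(1)$ for large $p$.

If $2^J\ge N$, then $\zeta=0$. Otherwise put $\beta=N2^{-J}>1$. By \eqref{eq:rows} and $w\le n2^{-J}$, each $\zeta_k/\alpha_J$ has $L_p$-norm
\[
\lesssim\frac{(\sqrt w+1)L^d\beta^{r-1/2}}{n2^{-J}\beta^{2r-1}}\lesssim L^dn^{-\gamma/2}\beta^{-1/2}.
\]
There are $2^dN\lesssim n\beta$ indices. For large $p$, the sum of the $p$th moments tends to zero, however large $N$ is. This proves \eqref{eq:linf}.

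\medskip\noindent\emph{Step 5: conclusion.}
For $|y|\le\mu/2$ and all real $x$, we have $yx-\frac12\mu(e^x-1-x)\le2y^2/\mu$. By \eqref{eq:linf}, with probability tending to one,
\[
\langle P_J\eta,v\rangle\le\tfrac12\cK(v)+C|P_J\eta|_2^2/w\qquad\text{for all }v .
\]
By \eqref{eq:mgf} and \eqref{eq:linf}, the prior mean of $e^{\langle\zeta,\xi\rangle}$ given any $\alpha\ge\alpha_J$ is then at most $e^{3|\zeta|_2^2/\alpha_J}$. Inserting these bounds and \eqref{eq:l2} in \eqref{eq:split} gives
\[
\int_{D\le2^J,\ \cK(v)>M_n\delta}e^\ell\dd\Pi_N\le\exp\{-M_n\delta/2+O_P(\delta)\}.
\]
With \eqref{eq:evidence} and Step 3, the posterior probability of $\cK(v)\le M_n\delta$ tends to one.

Finally, $e^x-1-x\ge(e^{x/2}-1)^2$ and $e^x-1-x\gtrsim\min\{x^2,|x|\}$. Therefore
\[
\|e^{u/2}-e^{u^0/2}\|_2+\|u-u^0\|_1\lesssim\sqrt{\cK(v)/n}+\cK(v)/n .
\]
Since $\|u^0-f\|_2\lesssim b_N$ and $\delta/n\to0$, the theorem follows.
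\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
Take compactly supported orthonormal wavelets of regularity greater than $s$. Consider their tensor products $\chi_a$ that are supported in the unit cube and whose scale indices sum to $J$, where $2^J\asymp(n/L^{d-1})^{1/(2s+1)}$. There are of order $2^JJ^{d-1}\asymp n\varepsilon_n^2$ of them.

For signs $\sigma_a$, put $f_\sigma=cn^{-1/2}\sum_a\sigma_a\chi_a$. The wavelet characterisation of Sobolev norms tensorises, so the squared mixed norm of $f_\sigma$ is $O(c^22^{2sJ}2^JJ^{d-1}/n)=O(c^2)$. Also $\|f_\sigma\|_\infty\to0$. Changing one sign changes the law of the data by $O(c^2)$ in Kullback--Leibler divergence.

For small $c$, Assouad's lemma bounds the squared $L_2$-risk for $f$ from below by a multiple of $\varepsilon_n^2$. Truncating $\hat\lambda$ to $[1/2,2]$ does not increase the loss in the statement, and makes it equivalent to the squared $L_2$-loss for $f$.
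\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aizenman and Duminil-Copin(2021)]{adc21}
Aizenman, M. and Duminil-Copin, H. (2021). Marginal triviality of the scaling limits of critical 4D Ising and $\phi_4^4$ models. \emph{Ann. of Math.} 194, 163--235.

\bibitem[Alpert(1993)]{alpert93}
Alpert, B.~K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.} 24, 246--262.

\bibitem[Bach and Klein(2021)]{bach21}
Bach, P. and Klein, N. (2021). Posterior concentration rates for Bayesian penalized splines. arXiv:2109.04288.

\bibitem[Belitser et~al.(2015)]{belitser15}
Belitser, E., Serra, P. and van Zanten, H. (2015). Rate-optimal Bayesian intensity smoothing for inhomogeneous Poisson processes. \emph{J. Statist. Plann. Inference} 166, 24--35.

\bibitem[Belomestny et~al.(2023)]{belomestny23}
Belomestny, D., van der Meulen, F. and Spreij, P. (2023). Nonparametric Bayesian inference for stochastic processes with piecewise constant priors. arXiv:2305.07432.

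\bibitem[Besag and Mondal(2005)]{besag05}
Besag, J. and Mondal, D. (2005). First-order intrinsic autoregressions and the de Wijs process. \emph{Biometrika} 92, 909--920.

\bibitem[Borell(1974)]{borell74}
Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 239--252.

\bibitem[Buchholz(2021)]{buchholz21}
Buchholz, S. (2021). Phase transitions for a class of gradient fields. \emph{Probab. Theory Related Fields} 179, 969--1022.

\bibitem[Cemgil and Dikmen(2007)]{cemgil07}
Cemgil, A.~T. and Dikmen, O. (2007). Conjugate gamma Markov random fields for modelling nonstationary sources. In \emph{Independent Component Analysis and Signal Separation}, 697--705. Springer.

\bibitem[Chada et~al.(2019)]{chada19}
Chada, N.~K., Lasanen, S. and Roininen, L. (2019). Posterior convergence analysis of $\alpha$-stable sheets. arXiv preprint.

\bibitem[Dikmen and Cemgil(2010)]{dikmen10}
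Dikmen, O. and Cemgil, A.~T. (2010). Gamma Markov random fields for audio source modeling. \emph{IEEE Trans. Audio Speech Lang. Process.} 18, 589--601.

\bibitem[Dolera et~al.(2026)]{dolera26}
Dolera, E., Favaro, S. and Giordano, M. (2026). Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families. arXiv:2608.11130.

\bibitem[Fr\"ohlich et~al.(1978)]{fils78}
Fr\"ohlich, J., Israel, R., Lieb, E.~H. and Simon, B. (1978). Phase transitions and reflection positivity. I. \emph{Comm. Math. Phys.} 62, 1--34.

\bibitem[Gugushvili et~al.(2018)]{gmss}
Gugushvili, S., van der Meulen, F., Schauer, M. and Spreij, P. (2018). Fast and scalable non-parametric Bayesian inference for Poisson point processes. arXiv:1804.03616.

\bibitem[Kirichenko and van Zanten(2015)]{kirichenko15}
Kirichenko, A. and van Zanten, H. (2015). Optimality of Poisson processes intensity learning with Gaussian processes. \emph{J. Mach. Learn. Res.} 16, 2909--2919.

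\bibitem[Lassas and Siltanen(2004)]{lassas04}
Lassas, M. and Siltanen, S. (2004). Can one use total variation prior for edge-preserving Bayesian inversion? \emph{Inverse Problems} 20, 1537--1563.

\bibitem[Lin(2000)]{lin00}
Lin, Y. (2000). Tensor product space ANOVA models. \emph{Ann. Statist.} 28, 734--755.

\bibitem[Markkanen et~al.(2019)]{markkanen19}
Markkanen, M., Roininen, L., Huttunen, J.~M.~J. and Lasanen, S. (2019). Cauchy difference priors for edge-preserving Bayesian inversion. \emph{J. Inverse Ill-Posed Probl.} 27, 225--240.

\bibitem[Neumann(2000)]{neumann00}
Neumann, M.~H. (2000). Multivariate wavelet thresholding in anisotropic function spaces. \emph{Statist. Sinica} 10, 399--431.

\bibitem[Sellke(2024)]{sellke24}
Sellke, M. (2024). Localization of random surfaces with monotone potentials and an FKG-Gaussian correlation inequality. arXiv preprint.

\bibitem[Tachella et~al.(2019)]{tachella19}
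Tachella, J. et al. (2019). Bayesian 3D reconstruction of complex scenes from single-photon lidar data. arXiv:1810.11633.

\end{thebibliography}

\end{document}
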